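# Instance-Optimal Rates for Learning Hidden Ising Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, model by model, how many samples are needed to recover a tree-structured Ising model observed through known binary symmetric channels. Edge and channel correlations are bounded below by a positive constant. The degrees are unrestricted, edges may be arbitrarily close to deterministic, and the noise may vary across nodes. The governing statistic is the *visibility threshold*
$$\Delta^o=\min_{(u,v)\in\mathcal E}\mathbb E\big[\mathbb P(X_u\neq X_v\mid \mathbf Y)^2\big].$$
For every $\zeta>0$, one estimator recovers every such tree on $p$ nodes with probability $1-\delta$ from $O\big((\log(p/\delta)/\Delta^o)^{1+\zeta}\big)$ samples, and it detects when it has enough data. Conversely, if the noise levels are comparable, every model requires $\Omega(\log(1/\delta)/\Delta^o)$ samples, even when it is known up to the exchange of two labels. Models with the same noisy information threshold $\mathbf I^o_\dagger$ can have sample complexity $(\mathbf I^o_\dagger)^{-a+o(1)}$ for any $a\in[1,2]$. Under the planted clique conjecture, the exponent $2$ attained by the Chow-Liu algorithm cannot be improved in polynomial time, even on models with $a=1$.

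## 1 Introduction

The Chow-Liu (CL) algorithm (Chow and Liu, 1968) learns a tree-structured Markov random field by computing a maximum spanning tree of pairwise mutual informations. Nikolakakis, Kalogerias and Sarwate (2019) studied it on noisy data and asked whether a single statistic determines the sample complexity of recovering the hidden tree. They proposed the *noisy information threshold* $\mathbf I^o_\dagger$, which is half the smallest gap between the observed mutual information of an edge and that of a longer path containing it. They showed that roughly $(\mathbf I^o_\dagger)^{-2}\log p$ samples suffice, and that $\Omega((\mathbf I^o_\dagger)^{-2})$ are necessary for a family of three-node Ising models with binary symmetric noise.

That converse is a worst-case statement. For a *given* hidden Ising tree, the known bounds leave a quadratic gap. Let $\varepsilon$ be the smallest probability with which two adjacent hidden variables disagree. Then the sample complexity lies between the noiseless rate $\varepsilon^{-1}$ and the CL rate $\varepsilon^{-2}$.

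The reason for the gap is as follows. The positions of two adjacent nodes can be told apart only from samples in which their hidden values disagree. Noise buries these samples among many others in which the observations disagree by accident. The observations at the remaining nodes may expose the informative samples fully, partly or not at all, and pairwise statistics do not measure this.

We identify a statistic that does measure it. Our contributions are the following.

- We define the visibility threshold $\Delta^o$ and give an estimator with sample complexity $O((\log(p/\delta)/\Delta^o)^{1+\zeta})$ for every $\zeta>0$ (Theorem 5). With high probability it never returns a false edge, at any sample size. It therefore comes with a stopping rule that needs no knowledge of $\Delta^o$.
- We prove a lower bound of order $\log(1/\delta)/\Delta^o$ for each individual model (Theorem 7 and Corollary 8).
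- We show that $\Delta^o$ ranges over all orders between $(\mathbf I^o_\dagger)^2$ and $\mathbf I^o_\dagger$. Under the planted clique conjecture, the rate $(\mathbf I^o_\dagger)^{-2}$ remains a computational barrier on models where it is not a statistical one (Theorem 9).

Two results drive the upper bound. The first is a data processing inequality for second moments of posteriors, valid under conditioning on any set of noisy observations (Lemma 4). The second is a locality theorem: in any tree, $O(\log(1/\varepsilon))$ observations capture the visibility of an edge up to a factor $\varepsilon^{\zeta}$ (Theorem 3).

### 1.1 Related Work

Tan et al. (2011) computed the error exponent of the CL algorithm. For noiseless Ising trees with correlations bounded below, Bresler and Karzand (2020) found the minimax rate $\varepsilon^{-1}\log p$. Bhattacharyya et al. (2021) obtained fast noiseless rates for general finite alphabets. With noise, Nikolakakis et al. (2021) proved an upper bound of order $\varepsilon^{-2}\log p$ and a minimax lower bound of order $\varepsilon^{-1}\log p$. Tandon et al. (2020) gave exact error asymptotics for homogeneous trees. Katiyar et al. (2020) and Casanellas et al. (2021) studied what remains identifiable under unknown noise. We know of no earlier model-by-model characterization for noisy trees with nearly deterministic edges.

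Several ideas below come from elsewhere. Estimating hidden states in order to save samples is a central technique in phylogenetics (Daskalakis et al., 2011). Competing with an estimator that knows the model up to relabeling follows Valiant and Valiant (2016). Lemmas 11 and 12 are a uniform form of *boundary irrelevance*, which was studied by Abbe et al. (2021) and proved by Yu and Polyanskiy (2022). We follow the strategy of the latter paper, which strengthens the stringy tree lemma of Evans et al. (2000). We work with the less-noisy order (see Makur and Polyanskiy, 2018), which Gu et al. (2020) used on trees. Boundary irrelevance controls additive errors, whereas Theorem 3 requires multiplicative control of a rare event. Our hardness proof adapts a reduction of Berthet and Rigollet (2013).

### 1.2 Applications

Nearly deterministic edges and substantial noise occur together when closely linked genetic markers are ordered in the presence of genotyping errors. They also occur when strongly correlated attributes are released by randomized response, where the noise level is known by design. In such settings $\Delta^o$ measures the loss in sample size that is due to the noise itself.

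### 1.3 Notation

The tree is $\mathrm T=(\mathcal V,\mathcal E)$, with $|\mathcal V|=p\ge3$. For $S\subseteq\mathcal V$ we write $Y_S=(Y_i)_{i\in S}$. The data $\mathbf Y^{1:n}$ are $n$ independent copies of $\mathbf Y$, and $\hat{\mathbb E}$ is the empirical mean. We put $\|g\|^2=\mathbb E[g(\mathbf Y)^2]$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameter $\kappa$ below, and $C_\zeta$ may also depend on $\zeta$.

## 2 Model and Problem Statement

### 2.1 Hidden Ising Trees

The hidden vector $\mathbf X\in\{\pm1\}^p$ has distribution
$$\mathbb P(\mathbf X=\mathbf x)=\frac12\prod_{e=(u,v)\in\mathcal E}\frac{1+\theta_e x_ux_v}{2}.$$
The endpoints of $e$ disagree with probability $\varepsilon_e=(1-\theta_e)/2$, independently over edges. We call $\varepsilon_e$ the *flip probability*. The correlation $\theta_{ab}=\mathbb E[X_aX_b]$ is the product of the $\theta_e$ along the path from $a$ to $b$.

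The observation $Y_i$ is obtained by flipping $X_i$ with probability $q_i$, independently of everything else. Put $\lambda_i=1-2q_i$.

**Assumption 1.** For a fixed $\kappa\in(0,1/3]$, we have $\kappa\le\theta_e<1$ and $\kappa\le\lambda_i\le1$ for all $e$ and $i$. The learner knows $\kappa$ and the $q_i$.

This assumption is in force throughout. The goal is to recover $\mathrm T$ from $\mathbf Y^{1:n}$.

A channel with input $x\in\{\pm1\}$ can be written as $W(y|x)=\bar W(y)(1+x\,m(y))$. Here $\bar W$ is the output law under a uniform input, and the *magnetization* $m$ is the posterior mean of that input. We regard $m$ as a random variable under $\bar W$, and call $W$ *symmetric* if $m$ and $-m$ have the same law. All channels in this paper are symmetric.

### 2.2 Visibility Threshold and Properties

**Definition 1 (Visibility).** For $e=(u,v)\in\mathcal E$ and $S\subseteq\mathcal V$, let
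$$\Delta_e(S)=\mathbb E\big[\mathbb P(X_u\ne X_v\mid Y_S)^2\big].$$
The *visibility* of $e$ is $\Delta_e=\Delta_e(\mathcal V)$. The *visibility threshold* is $\Delta^o=\min_e\Delta_e$.

The posterior lies in $[0,1]$ and has mean $\varepsilon_e$, so
$$\varepsilon_e^2\le\Delta_e(S)\le\Delta_e\le\varepsilon_e. \tag{1}$$

Deleting $e$ splits the tree into two sides. Let $\alpha$ be the magnetization of the channel from $X_u$ to the observations in $S$ on the side of $u$. Define $\beta$ likewise for $v$, and take $\alpha,\beta$ independent.

**Proposition 2 (Cavity formula).** We have
$$\Delta_e(S)=\varepsilon_e^2\Big(1+(1+\theta_e)^2\,\mathbb E\frac{\alpha^2\beta^2}{1-\theta_e^2\alpha^2\beta^2}\Big). \tag{2}$$
Consequently,
$$1\le\frac{\Delta_e(S)}{\varepsilon_e^2\,\mathbb E[(1-\theta_e^2\alpha^2\beta^2)^{-1}]}\le\frac4{\kappa^2}. \tag{3}$$

*Proof.* Put $z=\alpha\beta$. Relative to the product of the two output laws, $Y_S$ has density $1+\theta_ez$. The event $X_u\ne X_v$ contributes $\varepsilon_e(1-z)$ to this density. Hence
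$$\Delta_e(S)=\varepsilon_e^2\,\mathbb E\frac{(1-z)^2}{1+\theta_ez}.$$
Substitute $1-z=(1+\theta_ez)-(1+\theta_e)z$ and use the symmetry of $z$ to obtain (2). Then (3) follows from $\theta_e^2\le(1+\theta_e)^2\le4\theta_e^2/\kappa^2$. ∎

Although $\Delta_e$ depends on the whole tree, a small set of nodes nearly attains it.

**Theorem 3 (Locality).** For every $\zeta>0$ and every edge $e$ there is a set $S$ with
$$|S|\le C_\zeta\log(1/\varepsilon_e),\qquad \Delta_e(S)\ge C_\zeta^{-1}\varepsilon_e^{\zeta}\Delta_e\ge C_\zeta^{-1}\Delta_e^{1+\zeta}.$$

The proof is in Appendix A.

### 2.3 Analysis of a Triple of Nodes

For distinct nodes $a,b,c$, let $F_{c|ab}$ be the indicator of $\{X_a=X_b=1,\ X_c=-1\}$. Define
$$R_S(c|ab)=\mathbb E\big[\mathbb E[F_{c|ab}\mid Y_S]^2\big],\qquad R_S(b,c)=\mathbb E\big[\mathbb P(X_b=1,X_c=-1\mid Y_S)^2\big].$$
Reversing all the signs in either event does not change these quantities. In particular, $R_S(b,c)=R_S(c,b)$.

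The next lemma shows that the middle node of a path is the least visible odd one out.

**Lemma 4 (Ordering).** Suppose $b$ lies in the interior of the path from $a$ to $c$. Let $e$ be the first edge on the path from $b$ to $c$. For every $S\subseteq\mathcal V$,
$$R_S(b|ac)\le(1-\theta_{ab})\,R_S(c|ab),\qquad R_S(c|ab)\ge\Delta_e(S)/64.$$

*Proof.* Let $F$ be the indicator of $\{X_b=1,X_c=-1\}$. Put
$$\pi=\mathbb E[F\mid Y_S],\qquad \pi_\pm=\mathbb P(F=1,X_a=\pm1\mid Y_S).$$
Then $\pi=\pi_++\pi_-$, $\mathbb E\pi_+^2=R_S(c|ab)$ and $\mathbb E\pi_-^2=R_S(b|ac)$.

Let $\mathcal A$ be the component of $\mathrm T-b$ that contains $a$. Let $m$ be the magnetization of the channel from $X_b$ to $Y_{S\cap\mathcal A}$. Writing $y'$ for the other observations in $S$, Bayes' rule gives
$$\pi=\frac{(1+m)\,\mathbb P(F=1,y')}{(1+m)\,\mathbb P(X_b=1,y')+(1-m)\,\mathbb P(X_b=-1,y')}.$$
This is nondecreasing in $m$. In turn, $m$ is computed from the numbers $\lambda_iY_i$ by multiplying by positive edge correlations and applying $(s,s')\mapsto(s+s')/(1+ss')$. So $\pi$ is nondecreasing in $Y_{\mathcal A}$.

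Condition on all hidden and observed variables outside $\mathcal A$, with $X_b=1$. Generate the variables in $\mathcal A$ outward from $b$, treating $Y_i$ as a child of $X_i$. A variable with flip probability $s$ uses its own independent uniform $U\in[0,1]$. It equals $-1$ if $U<s$, equals $+1$ if $U>1-s$, and copies its parent otherwise.

Both $X_a$ and $\pi$ are nondecreasing functions of these uniforms. By Harris's inequality (Harris, 1960), their conditional covariance is nonnegative. The conditional mean of $X_a$ is $\theta_{ab}$. Multiplying by $F$ and averaging gives
$$\mathbb E\pi_+^2-\mathbb E\pi_-^2=\mathbb E[X_aF\pi]\ge\theta_{ab}\,\mathbb E[F\pi]=\theta_{ab}\,\mathbb E\pi^2\ge\theta_{ab}\,\mathbb E\pi_+^2 .$$
This is the first claim. Since $\pi^2\le2\pi_+^2+2\pi_-^2$, it also gives
$$R_S(c|ab)\ge R_S(b,c)/4. \tag{4}$$

Write $e=(b,b')$. If $b'\ne c$, inclusion of events and (4) for the path $c,b',b$ give
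$$R_S(b,c)\ge R_S(b|cb')\ge R_S(b,b')/4.$$
The bound $R_S(b,c)\ge R_S(b,b')/4$ is trivial if $b'=c$. Finally, splitting $\{X_b\ne X_{b'}\}$ into its two sign patterns gives $\Delta_e(S)\le4R_S(b,b')$. These bounds and (4) prove the second claim. ∎

### 2.4 The Algorithm

The indicators $F_{c|ab}$ are hidden, so we first correct for the noise. Let $y^{(i)}$ be $y$ with coordinate $i$ reversed. For $g:\{\pm1\}^p\to\mathbb R$, define
$$(D_ig)(y)=\frac{y_i}{2\lambda_i}\Big[(1+\lambda_i^2)g(y)+(1-\lambda_i^2)g(y^{(i)})\Big],$$
and put $D_{c|ab}=\tfrac18(1+D_a)(1+D_b)(1-D_c)$.

If $g=g_0+g_1y_i$ with $g_0,g_1$ free of $y_i$, then $D_ig=\lambda_ig_1+g_0y_i/\lambda_i$. Hence $\mathbb E[D_ig(\mathbf Y)\mid\mathbf X]=X_i\,\mathbb E[g(\mathbf Y)\mid\mathbf X]$, and therefore
$$\mathbb E[D_{c|ab}\,g(\mathbf Y)]=\mathbb E[F_{c|ab}\,g(\mathbf Y)]. \tag{5}$$

Clearly $\|D_ig\|_\infty\le\|g\|_\infty/\lambda_i$. If $\lambda_i<1$, reversing coordinate $i$ changes $\mathbb P(\mathbf Y=y)$ by a factor of at most $(1+\lambda_i)/(1-\lambda_i)$. Since $(1-\lambda^2)\sqrt{(1+\lambda)/(1-\lambda)}\le2$, we get $\|D_ig\|\le2\|g\|/\lambda_i$. This also holds for $\lambda_i=1$. Thus
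$$\|D_{c|ab}\,g\|\le8\kappa^{-3}\|g\|,\qquad\|D_{c|ab}\,g\|_\infty\le8\kappa^{-3}\|g\|_\infty. \tag{6}$$

For $n\ge3$, put $r=\lceil\log^2n\rceil$ and $\ell=2r+6$. Let $\mathcal G_{c|ab}$ consist of the functions $g(y)=\mathbb E_Q[F_{c|ab}\mid Y_S=y_S]$, where:

- $S\subseteq\mathcal V$ has at most $r$ elements;
- $Q$ is a zero-field Ising tree on at most $\ell$ nodes, consisting of $S\cup\{a,b,c\}$ and auxiliary unobserved nodes;
- the flip probabilities of $Q$ are multiples of $1/(n\ell)$ in $(0,1)$, and $S$ is observed through the known channels.

There are at most $(p+1)^r\ell^\ell(n\ell)^\ell$ such functions. Set $\omega=\kappa/8$ and $\tau=C_0\log^3(n)\log(p/\delta)/n$, with $C_0$ as in Lemma 6.

**Algorithm 1 (Visibility test).**

1. For all distinct $a,b,c$, compute
$$\hat R(c|ab)=\max_{g\in\mathcal G_{c|ab}}\hat{\mathbb E}\big[2D_{c|ab}\,g-g^2\big].$$
2. Form the bounds $\underline R=(\hat R-\tau)/(1+\omega)$ and $\overline R=(\hat R+\tau)/(1-\omega)$.
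3. Return the set $\hat{\mathcal E}_n$ of pairs $(a,b)$ such that, for every $c\notin\{a,b\}$,
$$\underline R(c|ab)>\min\{\overline R(a|bc),\ \overline R(b|ac)\}. \tag{7}$$

## 3 Recovering the Structure at the Visibility Rate

**Theorem 5.** Fix $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold simultaneously for all $n\ge3$ and all $\zeta>0$.

1. $\hat{\mathcal E}_n\subseteq\mathcal E$.
2. An edge $f\in\mathcal E$ belongs to $\hat{\mathcal E}_n$ whenever every edge $e\ne f$ that shares a node with $f$ satisfies
$$\frac n{\log^3n}\ge C_\zeta\frac{\log(p/\delta)}{\Delta_e^{1+\zeta}}. \tag{8}$$

In particular, $\hat{\mathcal E}_n=\mathcal E$ when (8) holds with $\Delta^o$ in place of $\Delta_e$.

**Remarks.** The algorithm does not depend on $\zeta$ or $\Delta^o$. One may collect samples until it returns $p-1$ edges. With probability at least $1-\delta$, this rule returns $\mathrm T$ and stops within $C_\zeta(\log(p/\delta)/\Delta^o)^{1+\zeta}$ samples, for every $\zeta>0$. The running time is $(pn)^{O(\log^2n)}$. Without noise, $\Delta^o=\min_e\varepsilon_e$, which is the quantity governing the rate of Bresler and Karzand (2020).

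We first show that $\hat R$ estimates $R(c|ab):=\max_{|S|\le r}R_S(c|ab)$ with small relative error.

**Lemma 6.** If $C_0=C_0(\kappa)$ is large enough, then with probability at least $1-\delta$,
$$|\hat R-R|\le\omega R+\tau$$
for all triples and all $n\ge3$.

*Proof.* Fix a triple and a function $g\in\mathcal G_{c|ab}$ with associated set $S$. Put $\pi_S=\mathbb E[F_{c|ab}\mid Y_S]$ and $h=2D_{c|ab}\,g-g^2$. By (5),
$$\mathbb Eh=\|\pi_S\|^2-\|g-\pi_S\|^2.$$
Since $0\le g\le1$, (6) gives $|h|\le C$ and $\mathbb Eh^2\le C\|g\|^2$.

Apply Bernstein's inequality with failure probability $\delta/(n^2p^3|\mathcal G_{c|ab}|)$, and take a union bound. With $L=\log^3(n)\log(p/\delta)$, we obtain, for all $n$, all triples and all $g$,
$$|\hat{\mathbb E}h-\mathbb Eh|\le C\|g\|\sqrt{L/n}+CL/n\le\frac\omega2\|g\|^2+\frac\tau2\le\omega\|\pi_S\|^2+\omega\|g-\pi_S\|^2+\frac\tau2. \tag{9}$$
It follows that $\hat R\le(1+\omega)R+\tau/2$.

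For the other direction, let $S$ attain $R$. Take the subtree spanned by $S\cup\{a,b,c\}$ and suppress its other nodes of degree two. The result is an Ising tree on at most $\ell$ nodes with the correct marginal on $S\cup\{a,b,c\}$.

Round its flip probabilities up to the grid, and call the result $Q$. This changes the joint law by at most $1/n$ in total variation. With $F=F_{c|ab}$, the corresponding $g\in\mathcal G_{c|ab}$ satisfies
$$\mathbb P(y_S)\,|g-\pi_S|\le|\mathbb P(F=1,y_S)-Q(F=1,y_S)|+|\mathbb P(y_S)-Q(y_S)|.$$
Summing over $y_S$ gives $\|g-\pi_S\|^2\le\mathbb E|g-\pi_S|\le4/n$. By (9),
$$\hat R\ge(1-\omega)R-8/n-\tau/2\ge(1-\omega)R-\tau. \qquad ∎$$

*Proof of Theorem 5.* Work on the event of Lemma 6. There,
$$(1-2\omega)R-2\tau\le\underline R\le R\le\overline R\le(1+3\omega)R+3\tau. \tag{10}$$

Suppose $(a,b)\notin\mathcal E$, and take $c$ in the interior of their path. Lemma 4, applied in both directions and maximized over $S$, gives
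$$R(c|ab)\le\min\{R(a|bc),R(b|ac)\}.$$
So (7) fails, which proves the first statement.

Now let $f=(a,b)\in\mathcal E$ satisfy the hypothesis of the second statement, and let $c\notin\{a,b\}$. After exchanging $a$ and $b$ if necessary, $b$ lies between $a$ and $c$. Let $e$ be the first edge from $b$ toward $c$. Lemma 4 gives $R(b|ac)\le(1-\kappa)R(c|ab)$. Hence (10) yields
$$\underline R(c|ab)-\overline R(b|ac)\ge\tfrac{3\kappa}8R(c|ab)-5\tau. \tag{11}$$

Condition (8) and (1) imply $n\ge1/\varepsilon_e$. If the constant in (8) is large enough, $\log n$ also exceeds the constant of Theorem 3. The set supplied by that theorem then has at most $r$ elements, and Lemma 4 gives $R(c|ab)\ge\Delta_e^{1+\zeta}/C'_\zeta$. For a large enough constant in (8), the right side of (11) is therefore positive. Thus (7) holds for every $c$. ∎

## 4 Converse: Visibility as a Fundamental Quantity

The lower bound compares an arbitrary model with one relabeling of itself.

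**Theorem 7.** Let $\mathrm M$ be any model with $\kappa q_i\le q_j$ for all $i,j$. Let $e=(u,v)$ attain $\Delta^o=\Delta^o(\mathrm M)$. Obtain $\mathrm M'$ by exchanging the labels $u,v$ in the hidden layer and keeping the channels.

The two models have different trees, and $\kappa^6\le\Delta^o(\mathrm M')/\Delta^o\le\kappa^{-6}$. If $\delta\in(0,1/4)$ and
$$n<\frac{\kappa^6}{32}\cdot\frac{\log(1/(4\delta))}{\Delta^o},$$
then every estimator fails with probability greater than $\delta$ under $\mathrm M$ or under $\mathrm M'$.

*Proof.* Since $p\ge3$, some third node is adjacent to exactly one of $u,v$. So the trees differ.

Up to renaming, $\mathrm M'$ is $\mathrm M$ with $q_u$ and $q_v$ exchanged. This exchange multiplies each probability $\mathbb P(\mathbf x,\mathbf y)$ by a factor in $[\kappa^2,\kappa^{-2}]$. Each visibility has the form $\sum_{\mathbf y}\mathbb P(X_i\ne X_j,\mathbf y)^2/\mathbb P(\mathbf y)$, so it changes by a factor in $[\kappa^6,\kappa^{-6}]$.

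Let $P,P'$ be the two laws of $\mathbf Y$. Conditioned on $X_u=X_v$, both models give the same law $P_0$. In the notation of Proposition 2 with $S=\mathcal V$, the densities of $P$ and $P_0$ are $1+\theta_ez$ and $1+z$. By (2),
$$\chi^2(P_0\|P)=4\varepsilon_e^2\,\mathbb E\frac{z^2}{1-\theta_e^2z^2}\le4\Delta^o.$$
Similarly, $\chi^2(P_0\|P')\le4\kappa^{-6}\Delta^o$.

The squared Hellinger distance $\sum_y(\sqrt{P_0(y)}-\sqrt{P(y)})^2$ is at most $\chi^2(P_0\|P)$, and likewise for $P'$. By the triangle inequality, the affinity $\rho=\sum_y\sqrt{P(y)P'(y)}$ satisfies $1-\rho\le8\kappa^{-6}\Delta^o$.

Both $P$ and $P'$ dominate $(1-\varepsilon_e)P_0$, so $\rho\ge1/2$. Therefore
$$\rho\ge e^{-2(1-\rho)}\ge\exp(-16\kappa^{-6}\Delta^o).$$
By Le Cam's inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test based on $n$ samples sum to at least $\rho^{2n}/2$. Under the stated condition this exceeds $2\delta$. ∎

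For identically distributed noise, let $n^*(\mathrm M,\delta)$ be the least $n$ for which some estimator, designed with full knowledge of $\mathrm M$, recovers the tree of every relabeling of $\mathrm M$ with probability at least $1-\delta$. Relabeling preserves $\Delta^o$, so Theorems 5 and 7 give the following.

**Corollary 8 (Instance optimality).** For every model with identically distributed noise, every $\delta\in(0,1/4)$ and every $\zeta>0$,
$$c\,\frac{\log(1/(4\delta))}{\Delta^o}\ \le\ n^*(\mathrm M,\delta)\ \le\ C_\zeta\Big(\frac{\log(p/\delta)}{\Delta^o}\Big)^{1+\zeta}.$$
Algorithm 1 attains the upper bound without knowing the hidden layer.

## 5 The Information Threshold and the Effect of Computation

In this section all channels have the same fixed correlation $\lambda\in[\kappa,1)$, and constants may depend on $\lambda$.

Here $I(Y_a;Y_b)=\iota(\lambda^2\theta_{ab})$, where $\iota'=\operatorname{artanh}$. The noisy information threshold is
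$$\mathbf I^o_\dagger=\tfrac12\min_{f,e}\big[\iota(\lambda^2\theta_f)-\iota(\lambda^2\theta_f\theta_e)\big],$$
where the minimum is over ordered pairs of adjacent edges. Since $\iota'$ is bounded above and away from zero on $[\kappa^4,\lambda^2]$, we have $\mathbf I^o_\dagger\asymp\min_e\varepsilon_e$. By (1),
$$c\,(\mathbf I^o_\dagger)^2\le\Delta^o\le C\,\mathbf I^o_\dagger.$$

### 5.1 Two Examples

**Double stars.** Join $u$ and $v$ by an edge $e$ with flip probability $\varepsilon\le1/9$. Attach $s\ge1$ leaves to $u$ and $s'\ge1$ leaves to $v$, each with correlation $1/3$. By (1), $\Delta^o=\Delta_e$. For small $\varepsilon$, the value of $\mathbf I^o_\dagger$ does not depend on $s$ or $s'$.

If $s=s'=1$, the magnetizations in (2) are bounded away from $\pm1$. So $\Delta^o\asymp\varepsilon^2$.

If $s,s'\ge18\lambda^{-2}\log(4/\varepsilon)$, Hoeffding's inequality shows that majority votes of the leaves recover both $X_u$ and $X_v$, except with probability $\varepsilon/2$. The minimum mean squared error for estimating $\mathbf 1\{X_u\ne X_v\}$ equals $\varepsilon-\Delta_e$. Hence
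$$\Delta^o\ge\varepsilon/2. \tag{12}$$

Adding one leaf multiplies the posterior probability of a flip by at most $2$. Since $\Delta_e=\mathbb E[\mathbf 1\{X_u\ne X_v\}\,\mathbb P(X_u\ne X_v\mid\mathbf Y)]$, it multiplies $\Delta_e$ by a factor in $[1,2]$. So for each $a\in[1,2]$, some double star on $O(\log(1/\varepsilon))$ nodes has $\Delta^o\asymp\varepsilon^a$. By Corollary 8, at fixed $\delta$ its sample complexity is $(\mathbf I^o_\dagger)^{-a+o(1)}$ as $\varepsilon\to0$.

**Chains.** Let $\mathrm T$ be a path with all flip probabilities equal to $\varepsilon$. The two end edges have visibility of order $\varepsilon^2$, by (2).

Let $Z_j=\mathbb E\sqrt{1-m^2}$ for the channel from the end of a $j$-node path to its observations. Lemma 10(e) gives $Z_{j+1}\le\sqrt{1-\lambda^2}\,(Z_j+2\sqrt\varepsilon)$. Thus $Z_j\le C\sqrt\varepsilon$ once $j\ge C\log(1/\varepsilon)$. For an edge this far from both ends, $1-\theta_e^2\alpha^2\beta^2\le C\varepsilon$ with probability at least $1/4$, so $\Delta_e\asymp\varepsilon$ by (3).

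Theorem 5 therefore recovers all but $O(\log(1/\varepsilon))$ edges from $O((\varepsilon^{-1}\log p)^{1+\zeta})$ samples. Recovering the whole chain requires $\Omega(\varepsilon^{-2})$ samples.

### 5.2 A Barrier for Polynomial-Time Algorithms

By Hoeffding's inequality, the maximum spanning tree of the empirical correlations equals $\mathrm T$ with probability at least $1-\delta$ once $n\ge C(\mathbf I^o_\dagger)^{-2}\log(p/\delta)$. This sample size is $O((\Delta^o)^{-2}\log(p/\delta))$.

The *planted clique conjecture* states the following. For every fixed $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes, with advantage bounded away from zero, $G(N,1/2)$ from the same graph with a uniformly placed clique of size $\lfloor N^{1/2-\eta}\rfloor$.

**Theorem 9.** Assume the planted clique conjecture. Fix a rational $\lambda\in[\kappa,1)$, $\gamma\in(0,1)$ and $K>0$. No polynomial-time estimator recovers, with probability at least $2/3$, every double star satisfying (12) whenever
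$$n\ge K(\Delta^o)^{-(2-\gamma)}\log^Kp.$$

*Proof.* Suppose such an estimator exists. Put $k=\lfloor N^{1/2-\gamma/4}\rfloor$ and $\varepsilon=k/N$. Given a graph with adjacency matrix $A$, fix disjoint vertex sets $\mathcal I,\mathcal L,\mathcal H$ with
$$|\mathcal I|=n=\lfloor N/\log N\rfloor,\qquad|\mathcal L|=|\mathcal H|=\lceil\varepsilon^{-1}\log^2N\rceil.$$
Fix an integer $t$ such that $\lambda'=\lambda(2^t+1)/(2^t-1)\le1$.

For each $t$-subset $J\subseteq\mathcal H$, create a data set on the nodes $\{u,v\}\cup\mathcal L$, with one sample for each $i\in\mathcal I$. Draw a uniform sign $\sigma$. Then draw the signs $\sigma Y_u$, $\sigma Y_v$ and $\sigma Y_j$ $(j\in\mathcal L)$ independently, with means
$$\mathbb E[\sigma Y_u]=\lambda,\qquad 
\mathbb E[\sigma Y_v]=\begin{cases}-\lambda&\text{if }\prod_{j\in J}A_{ij}=1,\\ \lambda'&\text{otherwise,}\end{cases}\qquad
\mathbb E[\sigma Y_j]=\begin{cases}-\lambda/3&\text{if }A_{ij}=1,\\ \lambda&\text{otherwise.}\end{cases}$$
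Run the estimator on each data set. Accept if, for some $J$, the reported neighbors of $v$ in $\mathcal L$ form a clique of size at least $\frac12\log^2N$. This takes polynomial time. Under $G(N,1/2)$, such a clique exists with probability $o(1)$.

Now suppose a clique is planted. The colors of $j$ draws from a two-color urn of size $N$, taken with and without replacement, differ by $O(j/N)$ in total variation (Diaconis and Freedman, 1980, Theorem 4). We use only $o(N)$ vertices. At a cost of $o(1)$, we may therefore take their clique memberships to be independent Bernoulli$(\varepsilon)$ variables.

With probability $1-o(1)$, the set $\mathcal H$ contains $t$ clique vertices, and $\mathcal L$ contains at least $\frac12\log^2N$ vertices of each kind. Condition on such memberships in $\mathcal L\cup\mathcal H$, and fix a $J$ consisting of clique vertices.

In sample $i$, set $X_u=\sigma$. Set $X_v=-\sigma$ if $i$ is in the clique, and $X_v=\sigma$ otherwise. Given $(X_u,X_v)$, the observations are independent. Averaging over the non-planted entries of $A$ gives the following means:

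- $\lambda X_u$ for $Y_u$, and $\lambda X_v$ for $Y_v$;
- $\lambda X_v/3$ for clique vertices of $\mathcal L$;
- $\lambda X_u/3$ for the other vertices of $\mathcal L$.

The data are thus i.i.d. samples from a double star whose leaves at $v$ are the clique vertices of $\mathcal L$. For large $N$ this double star satisfies (12), and
$$K(\Delta^o)^{-(2-\gamma)}\log^Kp=O\big(N^{1-\gamma^2/4}\log^KN\big)=o(n).$$
The test accepts with probability at least $2/3-o(1)$, contradicting the conjecture. ∎

## 6 Conclusion & Future Directions

For hidden Ising trees with comparable noise levels, the visibility threshold determines the sample complexity of each model, up to a factor $(\Delta^o)^{-\zeta}\log^{1+\zeta}p$ at fixed confidence. The information threshold gives a rate that is achievable in polynomial time. Under the planted clique conjecture, its exponent cannot be improved in polynomial time even on double stars that need quadratically fewer samples.

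Our results assume zero external field, known noise levels, and correlations bounded away from zero. Very weak edges should lead to a weighted form of $\Delta^o$. Larger alphabets will need new ideas, since Lemma 4 uses monotonicity and Theorem 3 uses properties of binary symmetric channels. We also do not know whether the factor $(\Delta^o)^{-\zeta}$ can be made polylogarithmic.

## Appendix A. Proof of the Locality Theorem

### A.1 Comparison of Channels

Let $B_a$ be the binary symmetric channel with correlation $a$. Write $B_aW$ for $B_a$ followed by $W$; this multiplies the magnetization by $a$. Write $U\otimes W$ for independent uses of $U$ and $W$ on the same input.

A symmetric channel is equivalent to drawing $a=|m|$, revealing it, and applying $B_a$. For $t\in[0,1)$, define
$$M_W(t)=\mathbb E\frac1{1-t^2m^2}=\sum_y\frac{\bar W(y)^2}{\frac{1+t}2W(y|1)+\frac{1-t}2W(y|-1)},\qquad Z(W)=\mathbb E\sqrt{1-m^2}.$$
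Write $U\succeq W$ if $M_U\ge M_W$ on $[0,1)$. This is the less-noisy order for symmetric channels. We use only the following standard facts about it.

**Lemma 10.**

(a) If $W$ is obtained by processing the output of $U$, then $U\succeq W$. Also $B_a\succeq B_aW\succeq B_{a'}W$ for $0\le a'\le a$.

(b) If $U\succeq W$, then $B_aU\succeq B_aW$, and $U\otimes V\succeq W\otimes V$ for every symmetric $V$.

(c) $B_aU\otimes B_aW\succeq B_a(U\otimes W)$.

(d) Suppose $c_1W(y|x)\le U(y|x)\le c_2W(y|x)$ for both inputs and all outputs of $W$, where $U$ may have further outputs. Then $M_U\ge(c_1^2/c_2)M_W$.

(e) $Z(U\otimes W)=Z(U)Z(W)$ and $Z(B_{1-2\varepsilon}W)\le Z(W)+2\sqrt\varepsilon$. Moreover, $1-m^2\le4Z(W)^2$ with probability at least $1/2$.

*Proof.* Part (a) follows from Jensen's inequality and the identity $M_{B_aW}(t)=M_W(at)$. This identity also gives the first half of (b).

For the second half, put $\operatorname{mmse}(W)=\mathbb E[1-m^2]$. For $0<t<1$,
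$$\operatorname{mmse}(W\otimes B_t)=(1-t^2)\,\mathbb E\frac{1-m^2}{1-t^2m^2}=\frac{1-t^2}{t^2}\big(1-(1-t^2)M_W(t)\big).$$
By continuity and mixing over $t$, we have $U\succeq W$ if and only if $\operatorname{mmse}(U\otimes V')\le\operatorname{mmse}(W\otimes V')$ for every symmetric $V'$. Now take $V'=V\otimes B_t$.

The stringy tree lemma (Evans et al., 2000; see Yu and Polyanskiy, 2022, Theorem 8) states that $B_a(U\otimes W)$ can be obtained by processing the output of $B_aU\otimes B_aW$. This gives (c).

Part (d) follows from the sum formula for $M$. For (e), use $Z(W)=\sum_y\sqrt{W(y|1)W(y|-1)}$, the bound $\sqrt{1-\theta^2m^2}\le\sqrt{1-m^2}+\sqrt{1-\theta^2}$, and Markov's inequality. ∎

Now consider a rooted tree of any size satisfying Assumption 1. For a node $v$, let $\mathrm T_v$ be its subtree, and let $\theta_v,\varepsilon_v$ refer to the edge to its parent. Let $W_{v,S}$ be the channel from $X_v$ to $Y_{S\cap\mathrm T_v}$. We omit $v$ at the root and omit $S$ when all nodes are observed. For $v\in S$,
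$$W_{v,S}=B_{\lambda_v}\otimes\bigotimes_{i\text{ child of }v}B_{\theta_i}W_{i,S}. \tag{13}$$

### A.2 Approximation to Constant Accuracy

We first show that an observation at a node strictly reduces the effect of degrading the information from its children.

**Lemma 11.** For every $\eta>0$ there is $c_\eta\in(0,\eta)$, depending only on $\eta$ and $\kappa$, such that
$$B_\lambda\otimes B_{e^{-x}}U\succeq B_{e^{-(x-c_\eta)}}(B_\lambda\otimes U)$$
for all symmetric $U$, all $\lambda\in[\kappa,e^{-\eta}]$ and all $x\ge\eta$.

*Proof.* Put $f_t(m)=1/(1-t^2m^2)$ and
$$G(a,b,t)=M_{B_a\otimes B_b}(t)=\frac12\sum_\pm(1\pm ab)\,f_t\Big(\frac{b\pm a}{1\pm ab}\Big).$$
Lemma 10(c) gives $G(\phi a,\phi b,t)\ge G(a,b,\phi t)$ for $\phi\in[0,1]$, with equality at $\phi=1$. Differentiating there,
$$a\,\partial_aG+b\,\partial_bG\le t\,\partial_tG. \tag{14}$$

The function $G$ is even in $b$, and $f_t''\ge2t^2$. Moreover,
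$$\partial_b^2G=\frac12\sum_\pm\frac{(1-a^2)^2}{(1\pm ab)^3}f_t''\Big(\frac{b\pm a}{1\pm ab}\Big)\ge\frac{(1-a^2)^2t^2}4.$$
Hence $b\,\partial_bG\ge b^2(1-a^2)^2t^2/4$.

Set $b=\lambda$. If $a\le e^{-\eta/2}$, the arguments of $f_t$ are bounded in absolute value by some $m_0(\eta)<1$. Then $0\le t\,\partial_tG\le2t^2/(1-m_0^2)^2$. So (14) gives a constant $c'=c'(\eta,\kappa)\in(0,1)$ such that
$$a\,\partial_aG\le t\,\partial_tG\quad(0\le a\le1),\qquad a\,\partial_aG\le(1-c')\,t\,\partial_tG\quad(0\le a\le e^{-\eta/2}).$$

On a range where $a\,\partial_aG\le\mu\,t\,\partial_tG$, the function $\sigma\mapsto G(ae^{-\sigma},\lambda,te^{-\mu(s-\sigma)})$ is nondecreasing on $[0,s]$. Thus $G(ae^{-s},\lambda,t)\ge G(a,\lambda,te^{-\mu s})$ there. Apply this first with $\mu=1-c'$ and then with $\mu=1$. For every $a\in[0,1]$,
$$G(ae^{-x},\lambda,t)\ge G\big(ae^{-\eta/2},\lambda,te^{-(1-c')(x-\eta/2)}\big)\ge G\big(a,\lambda,te^{-x+c'(x-\eta/2)}\big).$$
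Since $x-\eta/2\ge\eta/2$, averaging over $a=|m|$ proves the lemma with $c_\eta=c'\eta/2$. ∎

**Lemma 12.** For every $\eta>0$ there is $r_0=r_0(\eta,\kappa)$ such that every rooted tree has a set $S$ with $|S|\le r_0$ and $W_S\succeq B_{e^{-\eta}}W$.

*Proof.* Call $x$ *attainable* if the statement holds with $x$ in place of $\eta$. Observing only the root shows that $\max\{\eta,\log(1/\kappa)\}$ is attainable. We show that if $x\ge\eta$ is attainable with size bound $r'$, then so is $x'=\max\{\eta,x-c_\eta\}$. Finitely many repetitions then prove the lemma.

Choose an odd integer $d$ with $2e^{-d\kappa^4/2}\le1-e^{-\eta}$. Let $\lambda$ be the channel correlation at the root.

If $\lambda\ge e^{-\eta}$, observing the root suffices. If the root has at least $d$ children, observe $d$ of them. By Hoeffding's inequality, their majority is a binary symmetric channel with correlation at least $e^{-\eta}$, which also suffices.

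Otherwise, let $S$ consist of the root and, in each child's subtree, a set attaining $x$. Then $|S|\le1+dr'$. Put $U=\bigotimes_iB_{\theta_i}W_i$. By (13), Lemma 10 and Lemma 11,
$$W_S\succeq B_\lambda\otimes\bigotimes_iB_{e^{-x}}B_{\theta_i}W_i\succeq B_\lambda\otimes B_{e^{-x}}U\succeq B_{e^{-x'}}W. \qquad ∎$$

### A.3 Multiplicative Approximation

Lemma 12 is not enough by itself. It compares $W_S$ with a channel whose function $M$ is bounded by a constant, whereas $M_W(t)$ can be as large as $1/(1-t^2)$. We now give each subtree a budget of observations according to the strength of the edge above it.

**Lemma 13.** For every $\zeta>0$, every rooted tree and every $\varepsilon\in(0,1/2]$, there is a set $S$ with $|S|\le C_\zeta\log(1/\varepsilon)$ such that
$$M_{W_S}(t)\ge C_\zeta^{-1}\varepsilon^\zeta M_W(t)\qquad\text{whenever }1-t^2\ge\varepsilon.$$

*Proof.* Define $\nu$ by $e^{-2\nu}=\sqrt{1-\kappa^4}$. Put $A=2/(1-e^{-\nu})$ and $K=4e^{2\nu}A^2$. Let $k(s)=\lfloor\nu^{-1}\log(1/(A\sqrt s))\rfloor$, so that
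$$A\sqrt s\le e^{-\nu k(s)}\le\tfrac12\sqrt{Ks}. \tag{15}$$
Choose $\xi\in(0,1/2)$ with $\xi(5+\log(16K))\le2\nu\zeta$. Then choose $\varepsilon_0>0$ with $k(\varepsilon_0)\ge1/\xi$ and $K\varepsilon_0\le1/2$.

If $\varepsilon>\varepsilon_0$, the empty set works, because $M_W(t)\le1/\varepsilon_0$. So assume $\varepsilon\le\varepsilon_0$.

*Step 1: a core.* Call a non-root node $v$ *strong* if $\varepsilon_v\le\varepsilon_0$, and *weak* otherwise. Assign the budget $k_v=k(\varepsilon_v)$ to strong nodes, $k_v=1$ to weak nodes, and $k(\varepsilon)$ to the root.

Let $\mathcal C$ be a maximal connected set containing the root such that $s_v:=|\mathcal C\cap\mathrm T_v|\le k_v$ for every $v$. Then
$$|\mathcal C|\le k(\varepsilon)\le\frac{\log(1/\varepsilon)}{2\nu}. \tag{16}$$
Call $v$ *saturated* if $s_v=k_v$. Every node outside $\mathcal C$ has a saturated ancestor in $\mathcal C$. Otherwise, the first node outside $\mathcal C$ on its path from the root could be added to $\mathcal C$.

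*Step 2: reliability of the core.* We claim that every non-root $v\in\mathcal C$ satisfies
$$Z(B_{\theta_v}W_{v,\mathcal C})\le e^{-\nu s_v}. \tag{17}$$
For weak $v$ we have $s_v=1$, and the left side is $\sqrt{1-\theta_v^2\lambda_v^2}\le e^{-2\nu}$.

For strong $v$, and also for the root, induction from the leaves and (13) give
$$Z(W_{v,\mathcal C})\le e^{-2\nu}e^{-\nu(s_v-1)}=e^{-\nu(s_v+1)}. \tag{18}$$
By Lemma 10(e) and (15), crossing the edge above a strong $v$ adds at most $2\sqrt{\varepsilon_v}\le(1-e^{-\nu})e^{-\nu s_v}$. This proves (17).

Suppose the root is saturated. By (15), (18) and Lemma 10(e), the magnetization of $W_{\mathcal C}$ satisfies $1-m^2\le K\varepsilon$ with probability at least $1/2$. Therefore
$$M_{W_{\mathcal C}}(t)\ge\frac1{2(1-t^2+K\varepsilon)}\ge\frac1{2(1+K)(1-t^2)}\ge\frac{M_W(t)}{2(1+K)}.$$
So $S=\mathcal C$ works. From now on, assume the root is not saturated.

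*Step 3: the frontier.* Let $\mathcal F$ be the set of saturated nodes that have no saturated proper ancestor. Their subtrees are disjoint, and every node outside these subtrees belongs to $\mathcal C$. The set $\mathcal F$ has at most $|\mathcal C|$ weak nodes. It has at most $\xi|\mathcal C|$ strong nodes, since the subtree of each contains at least $1/\xi$ nodes of $\mathcal C$.

Form $S$ by adding to $\mathcal C$, for each weak $v\in\mathcal F$, the set given by Lemma 12 for $\mathrm T_v$ with $\eta=\xi\varepsilon_0$. Then $|S|\le(1+r_0)|\mathcal C|\le C_\zeta\log(1/\varepsilon)$.

For each $v\in\mathcal F$ we define channels $U'_v$ and $U^*_v$ such that
$$B_{\theta_v}W_{v,S}\succeq U'_v,\qquad U^*_v\succeq B_{\theta_v}W_v. \tag{19}$$

If $v$ is weak, take $U'_v=B_{\theta_ve^{-\eta}}W_v$ and $U_v^*=B_{\theta_v}W_v$. Lemma 12 gives (19). The initial flip probabilities of these two channels differ by at most $\eta$, and both transition probabilities of $B_{\theta_v}$ exceed $\varepsilon_0$. Hence, entrywise,
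$$(1-\xi)U_v^*\le U_v'\le(1+\xi)U_v^*.$$

If $v$ is strong, take $U_v^*=B_{\theta_v}$, which reveals $X_v$. Let $U_v'$ erase its input with probability $1/2$, and otherwise flip it with probability $K\varepsilon_v$. By (15), (17) and Lemma 10(e), the magnetization of $B_{\theta_v}W_{v,S}$ satisfies $|m|\ge m^2\ge1-K\varepsilon_v$ with probability at least $1/2$. This gives (19). On the outputs $\pm1$,
$$\tfrac14U_v^*\le U_v'\le KU_v^*.$$

*Step 4: comparison at the root.* Build channels $W'$ and $W^*$ by the recursion (13), replacing the branch of each $v\in\mathcal F$ by $U_v'$ and $U_v^*$, respectively. By (19) and Lemma 10(b), $W_S\succeq W'$ and $W^*\succeq W$.

Each transition probability of $W'$ or $W^*$ is a sum, over the hidden values above the frontier, of a common nonnegative factor times a product of branch probabilities. The entrywise bounds of Step 3 therefore multiply. Lemma 10(d) applies with
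$$c_1=4^{-\xi|\mathcal C|}(1-\xi)^{|\mathcal C|},\qquad c_2=K^{\xi|\mathcal C|}(1+\xi)^{|\mathcal C|}.$$
By (16) and the choice of $\xi$,
$$c_1^2/c_2\ge\exp\big(-\xi|\mathcal C|(5+\log(16K))\big)\ge\varepsilon^\zeta.$$
Thus $M_{W_S}\ge M_{W'}\ge\varepsilon^\zeta M_{W^*}\ge\varepsilon^\zeta M_W$. ∎

### A.4 Proof of Theorem 3

Root the two sides of $e=(u,v)$ at $u$ and $v$. Apply Lemma 13 to each side, with $\varepsilon=\varepsilon_e$ and exponent $\zeta/2$. Let $S$ be the union of the two sets.

With all nodes observed, the expectation in (3) equals $\mathbb E\,M_{W_u}(\theta_e|\beta|)$. We always have $1-\theta_e^2\beta^2\ge1-\theta_e^2\ge\varepsilon_e$. So replacing $W_u$ by $W_{u,S}$ loses a factor of at most $C_\zeta\varepsilon_e^{-\zeta/2}$. The same argument then applies to the side of $v$.

By (3), $\Delta_e(S)\ge C_\zeta^{-1}\varepsilon_e^\zeta\Delta_e$. The last inequality of the theorem follows from (1). ∎
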